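\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,times}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\alpha^*}
\newcommand{\alg}{\widetilde{\alpha}}
\newcommand{\one}{\mathbf{1}}

\title{A Collusion-Proof Mechanism for Crowd Sensing\\ with Heterogeneous Earnings-Maximizing Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vehicular crowd sensing, a crowdsourcer spends a fixed budget on data from drivers (agents). Each agent has a private threshold, the least reward for which it will do a task, and wants to maximize its expected total earnings. Xu et al.\ (2018) gave a mechanism for colluding agents that has zero regret when all thresholds are equal. For unequal thresholds it does not ensure honesty, and its guarantee can fall to half of the full-information optimum $\opt$. In this paper, we design a randomized mechanism for arbitrary thresholds that never exceeds the budget. Honest bidding is a dominant strategy and a perfect cooperative equilibrium, and no coalition can increase its pooled expected earnings. The regret is below $\opt/4+1$, and below $(1-u)\opt/4+1$ if the ratio of the smallest to the largest threshold is known to be at least $u<1$. The coefficient $(1-u)/4$ is optimal among all mechanisms that make honesty a Nash equilibrium for agents who may misreport and decline offers. For thresholds no larger than the budget, a modified mechanism also has exactly zero regret whenever the thresholds are equal. It keeps dominance and perfect cooperative equilibrium, has additive constant $6$ in place of $1$, and is only approximately proof against pooling.
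\end{abstract}

\section{Introduction}

Mobile crowd sensing gathers information about a city from devices that its inhabitants already carry~\citep{ganti}. In the vehicular form, taxis measure quantities such as air quality or traffic along their routes. A crowdsourcer with a limited budget asks the drivers, called agents, how much they require per task, and then offers them tasks over several rounds. The crowdsourcer wants many data points and the agents want high earnings. Since drivers can easily talk to each other, the payment rule has to withstand coordinated bidding.

Most incentive mechanisms for crowd sensing guard against deviations by one agent at a time~\citep{yang,zheng}; see \citet{ji} for a study of collusion. The work closest to ours is that of \citet{xu}, whose model we adopt. Their main theorem states that if all agents have the same threshold, then under their In\emph{sense}tive Mechanism honesty is a perfect cooperative equilibrium (PCE) and the regret is zero. For unequal thresholds they argue that these two goals are incompatible, and they bound the regret that their mechanism incurs under strategic bids. For two agents with thresholds $0$ and $B/N$, where $B$ is the budget and $N$ the number of rounds, that bound promises $N$ of the $2N$ affordable data points. We know of no later improvement in this model.

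A parallel literature, begun by \citet{singer}, studies budget-feasible procurement from sellers who maximize payment \emph{minus cost}. For additive values, the best fraction of the optimum that a randomized truthful mechanism can guarantee is $1/2$ in general~\citep{gravin} and $1-1/e$ in large markets~\citep{anari}. \citet{rubinstein} keep the latter guarantee while doing better on easy instances, and \citet{chan} show that a logarithmic loss arises when sellers hold many units. With such utilities, resistance to coalitions that share their gains essentially forces posted prices~\citep{goldberg}. Our agents have a different objective, so those limits do not apply to them. They are the selling counterpart of value-maximizing buyers~\citep{fadaei,balseiro,lu}, for whom \citet{liu} recently gave a market-clearing mechanism that is truthful for individuals and earns half of the first-best revenue.

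In this paper, we remove the assumption of equal thresholds. Our ``Equal Earnings Mechanism''\footnote{The name reflects the design: agents with quite different bids receive nearly the same expected earnings, in return for different numbers of tasks.} is randomized, and for every threshold vector it makes honesty a dominant strategy and a PCE. It is also collusion-proof: no coalition can raise its total expected earnings. In expectation it collects more than $\frac34\opt-1$ data points, where $\opt$ is the full-information optimum, with no large-market assumption. If the thresholds are known to be within a ratio $u<1$ of each other, the fraction improves to $(3+u)/4$. We then show that no mechanism with an honest Nash equilibrium guarantees a better fraction, so protection against collusion costs nothing to leading order in the worst case. Finally, for thresholds that do not exceed the budget, we modify the mechanism so that it has zero regret on equal thresholds and keeps dominance, PCE and the optimal fraction. This extends the main theorem of \citet{xu} within a single mechanism. The modification gives up exact collusion-proofness, and we prove that with one round this is unavoidable.

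Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} describes the mechanism and states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the appendices.

\section{Problem formulation}
\label{sec:problem}

There are $M\ge2$ agents, indexed by $[M]=\{1,\ldots,M\}$, a budget $B>0$, and $N\ge1$ rounds. Agent $m$ has a threshold $T_m^*\ge0$ that is the same in all rounds. The agents may know each other's thresholds, but the crowdsourcer does not know them. In round $n$, agent $m$ submits a bid $T_{m,n}\ge0$ and may be offered one task with a reward $R_{m,n}$. An accepted task yields one data point. An agent never accepts a reward below its threshold. It may decline other offers for strategic reasons, as in the attacks discussed by \citet{xu}. The mechanism is public and may be adaptive and randomized.

We call the thresholds \emph{homogeneous} if they are all equal. For $u\in[0,1)$ we call them \emph{$u$-balanced} if $\min_m T_m^*\ge u\max_m T_m^*$. Every threshold vector is $0$-balanced.

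\subsection{Objective of the crowdsourcer}

The payments must total at most $B$ in every realization. (In our mechanisms, even the offers total at most $B$.) A crowdsourcer who knew the thresholds would collect
\[
\opt=\max\Big\{\sum_m n_m \;:\; n_m\in\{0,\ldots,N\},\ \sum_m n_mT_m^*\le B\Big\}
\]
data points. An agent is \emph{honest} if it always bids its threshold and accepts every offer that meets it. Let $\alg$ be the expected number of data points that a mechanism collects from honest agents. The crowdsourcer seeks a small \emph{regret} $\beta=\opt-\alg$, subject to making honesty an equilibrium.

\subsection{Objective of agents}

The utility $U_m$ of agent $m$ is the expected sum of the rewards that it accepts. As in \citet{xu}, no cost is subtracted. Among strategies with equal utility, an agent prefers one with the smallest expected number of tasks.

\subsection{Equilibrium of colluding agents}

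For a possibly mixed strategy $s_i$ of agent $i$, let $NE(s_i)$ be the set of Nash equilibria of the game among the other agents when $i$ is committed to $s_i$.

\begin{definition}[\citealp{rong}]
A strategy profile $s$ is a \emph{perfect cooperative equilibrium} (PCE) if $U_i(s)\ge U_i(s_i',s_{-i}')$ for every agent $i$, every strategy $s_i'$, and every $s_{-i}'\in NE(s_i')$.
\end{definition}

A PCE need not be a Nash equilibrium, and it does not address agents who share their earnings. We therefore also use the following requirement.

\begin{definition}
A mechanism is \emph{collusion-proof} if, for all thresholds, every coalition $C\subseteq[M]$, and all strategies of the agents outside $C$, honest play maximizes $\sum_{m\in C}U_m$ over all joint, possibly correlated, strategies of $C$.
\end{definition}

Under such a mechanism, no deviation followed by side payments can help one member of a coalition without hurting another. The case $|C|=1$ says that honesty is a dominant strategy.

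\section{Main results}
\label{sec:main}

We first describe the mechanism, and then give its guarantees together with the corresponding impossibility results.

\subsection{Equal Earnings Mechanism}

Three ideas lie behind the mechanism. First, a cheap agent can always imitate an expensive one, so it must earn at least as much. It need not receive the same price per task. We therefore give nearly equal earnings to agents who bid below a cutoff, and ask the expensive ones for fewer tasks at their own bids. With thresholds $0$ and $B/N$, for example, each agent earns about $B/2$. The first does $N$ tasks and the second about $N/2$. Earnings decrease slightly with the bid, so that nobody overbids in order to work less.

Second, all shares of the budget increase with a single base price, and this price is set so that the whole budget is allotted. A coalition that raises the base price hands money to outsiders, and one that lowers it shrinks its own shares. Third, we hold back a reserve that covers any one reward, in order to round to whole tasks. The reserve also increases with the base price, so it acts as one more outsider.

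These ideas have antecedents. Scaling a single curve until the budget is exhausted is the approach of \citet{anari}, and of the parametric division rules of \citet{young}. That moving all other shares in the same direction deters bribery is known for dividing a good among agents with single-peaked preferences~\citep{masso}. That trading at the bid can be truthful for value maximizers is known from auto-bidding~\citep{balseiro}. The rounding step is systematic sampling~\citep{madow}.

We now give the formal description. The mechanism takes a parameter $u\in[0,1)$, which is set to $0$ if nothing is known about the thresholds. Put
\[
\gamma=\frac{1-u}{4},\qquad c=\frac{3+u}{(1+u)^2}\in(1,3],\qquad L=\frac{3MN}{\gamma}.
\]
Let $g(z)=1$ for $z\le1$, let $g(z)=0$ for $z\ge c$, and for $1\le z\le c$ let
\[
g(z)=\min\Big\{1-\frac yL,\ L(1-y)\Big\},\qquad\text{where } y=\frac{z-1}{c-1}.
\]
Thus $g$ is continuous, and it is strictly decreasing on $[1,c]$. The \emph{share} of a bid $z$ at base price $p>0$ is $S(z,p)=Np\,g(z/p)$. The mechanism is given in Algorithm~\ref{alg}.

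\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Budget $B$, number of rounds $N$, number of agents $M$, parameter $u$}
collect the first-round bids $b=(b_1,\ldots,b_M)$\;
find the base price $p=p(b)>0$ that solves $cp+\sum_m S(b_m,p)=B$\;
for each agent $m$, set $\pi_m\gets\max(b_m,p)$ and $x_m\gets S(b_m,p)/(N\pi_m)$\;
list the pairs $(m,n)$ with $x_m>0$ and $1\le n\le N$ in nonincreasing order of $\pi_m$\;
starting at $0$, give the pairs consecutive half-open intervals, of length $x_m$ for $(m,n)$\;
draw $\xi$ uniformly from $[0,1)$ and select the pairs whose interval meets $\xi+\mathbb Z$\;
in round $n$, offer reward $\pi_m$ to agent $m$ if $(m,n)$ is selected, ignoring later bids and refusals\;
\caption{Equal Earnings Mechanism}
\label{alg}
\end{algorithm}

An agent who bids at most $p$ is offered $p$ in every round. An agent who bids between $p$ and $cp$ is offered its own bid in some of the rounds. The remaining agents receive no offers. The term $cp$ in line~2 is the reserve. That equation is piecewise linear in $p$, so it can be solved exactly by sorting its $O(M)$ breakpoints.

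\subsection{Optimality with heterogeneous thresholds}

Our main result gives incentive guarantees for arbitrary thresholds, along with a bound on the regret.

\begin{theorem}
\label{thm:main}
For all $M\ge2$, $N\ge1$, $B>0$ and $u\in[0,1)$, the Equal Earnings Mechanism never exceeds the budget and has the following properties.
\begin{enumerate}
\item[(a)] It is collusion-proof. Moreover, a deviation that preserves a coalition's total utility also preserves the expected number of tasks of each member.
\item[(b)] For all thresholds, honest play is a PCE.
\item[(c)] For all $u$-balanced thresholds,
\[
\beta<\frac{1-u}{4}\,\opt+1 .
\]
For homogeneous thresholds, we also have $\beta<3$.
\end{enumerate}
\end{theorem}

With $u=0$, the bound $\beta<\opt/4+1$ holds on every instance. Parts (a) and (b) hold even if the thresholds are not $u$-balanced. The proof is in Appendix~\ref{app:main}.

The next result shows that the coefficient of $\opt$ cannot be lowered for any number of rounds, even if the agents do not collude.

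\begin{theorem}
\label{thm:lower}
Fix $M\ge2$, $N\ge1$, $B>0$ and $u\in[0,1)$. Consider any mechanism under which honest play is a Nash equilibrium for all $u$-balanced thresholds. There are $u$-balanced thresholds in $[0,B]$ with $\opt=MN$ and
\[
\beta\ge\Big(1-\frac1M\Big)\frac{1-u}{4}\,\opt .
\]
If $M$ is even and the mechanism is collusion-proof, the factor $1-1/M$ can be omitted.
\end{theorem}

For even $M$, the worst-case regret of our mechanism over $u$-balanced thresholds is thus within one data point of the best among collusion-proof mechanisms. The proof is in Appendix~\ref{app:lower}. We also show there that no mechanism with an honest Nash equilibrium meets the bound of Theorem~\ref{thm:main}(c) for all $u$ at once, which is why $u$ is an input.

\subsection{Zero regret with homogeneous thresholds}

The reserve can cost up to three data points on homogeneous thresholds, whereas \citet{xu} lose none. We now ask whether this loss can be removed.

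\subsubsection{A limitation of exactly collusion-proof mechanisms}

In general, the loss cannot be removed while keeping the rest of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:conflict}
Let $N=1$. If a collusion-proof mechanism has zero regret for all homogeneous thresholds, then there are thresholds in $(0,B]$ with $\opt\ge\lfloor\sqrt M\rfloor$ and $\alg\le2$.
\end{theorem}

The proof is in Appendix~\ref{app:conflict}.

\subsubsection{A modified mechanism}

If we ask for dominance and PCE, then zero regret on homogeneous thresholds is compatible with the optimal coefficient. The modified mechanism releases the reserve when all bids agree, and it ensures that an agent who alone has a lower threshold does not want to join the others. It need not be told whether the thresholds are homogeneous.

\begin{theorem}
\label{thm:zero}
For all $M\ge2$, $N\ge1$, $B>0$ and $u\in[0,1)$, there is a randomized mechanism that never exceeds the budget and has the following properties for all thresholds in $[0,B]$.
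\begin{enumerate}
\item[(a)] Honesty is a dominant strategy, including under the preference for fewer tasks, and honest play is a PCE.
\item[(b)] If the thresholds are homogeneous, then $\beta=0$. If they are $u$-balanced, then $\beta<\frac{1-u}{4}\opt+6$.
\item[(c)] For any fixed bids of the outsiders, a coalition gains less than $4p^*$ in total by deviating. Here $p^*$ is the base price of Algorithm~\ref{alg} when the coalition is honest.
\end{enumerate}
\end{theorem}

If a common threshold exceeds $B$, then nobody can be paid, and PCE and zero regret hold trivially. Theorem~\ref{thm:zero} therefore covers the entire homogeneous setting of \citet{xu}. The construction and proof are in Appendix~\ref{app:zero}.

\section{Discussion}
\label{sec:discussion}

For agents who maximize their expected earnings, eliciting unknown thresholds honestly costs, to leading order, a quarter of the affordable data in the worst case. This cost shrinks linearly to zero as the thresholds are known to be closer together, and collusion does not increase it. Whereas \citet{xu} break coalitions by favoring some agents over others, our mechanism gives equal bids equal expected earnings and leaves coalitions nothing to gain.

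The results rely on the model in three ways. The agents are risk neutral. They subtract no cost from their earnings, which matters because the penalty for a small overbid is small. Also, a threshold applies to each offer of the crowdsourcer, so a side payment cannot induce an agent to accept less. Our comparison with earlier work concerns worst-case guarantees, and we do not claim to collect more data on every instance. It remains open what deterministic mechanisms can guarantee, and whether the conflict in Theorem~\ref{thm:conflict} persists with many rounds.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In the appendices we write $t_m=T_m^*$ and $z^+=\max(z,0)$. The definition of $g$ gives two properties of the shares.
\begin{itemize}
\item[(S1)] $S(z,p)$ equals $Np$ for $z\le p$, is strictly decreasing in $z$ on $[p,cp]$, and is zero for $z\ge cp$.
\item[(S2)] If $p'<p$, then $S(z,p')\le S(z,p)$, with strict inequality when $S(z,p)>0$.
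\end{itemize}

\begin{lemma}
\label{lem:budget}
The base price $p(b)$ exists, is unique, is nondecreasing in each bid, and is at least $p_0=B/(MN+c)$. In expectation, agent $m$ receives $Nx_m$ offers, worth $S(b_m,p(b))$ in total. The offers always sum to at most $B$.
\end{lemma}

\begin{proof}
The function $F_b(p)=cp+\sum_mS(b_m,p)$ is continuous and strictly increasing in $p$, and it is nonincreasing in each bid. It satisfies $cp\le F_b(p)\le(MN+c)p$. This proves the first statement.

Since $x_m\le1$, the pair $(m,n)$ is selected with probability $x_m$. This proves the second statement.

For the third, let $f$ equal $\pi_m$ on the interval of $(m,n)$ and $0$ beyond the last interval. Then $f$ is nonincreasing on $[0,\infty)$. Also $f\le cp$, because $x_m>0$ implies $b_m<cp$. The offers sum to
\[
\sum_{j\ge0}f(\xi+j)\le cp+\sum_{j\ge1}\int_{\xi+j-1}^{\xi+j}f\le cp+\sum_m Nx_m\pi_m=B.\qedhere
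\]
\end{proof}

Later bids and refusals do not affect the offers, and all offers are positive. Declining an acceptable offer therefore strictly lowers an agent's earnings and helps no other agent. So it suffices to study first-round bids, with utilities
\[
U_m(b)=S(b_m,p(b))\,I(\pi_m\ge t_m),
\]
where $I$ is the indicator function.

\begin{lemma}
\label{lem:menu}
For every bid vector $b$, we have $U_m(b)\le S(t_m,p(b))$. If the two sides are equal and positive, then $\pi_m=\max(t_m,p(b))$.
\end{lemma}

\begin{proof}
Write $p=p(b)$. If $b_m\ge t_m$, the inequality follows from (S1), and equality at a positive value requires $b_m=t_m$ or $b_m\le p$. If $b_m<t_m\le p$, both sides equal $Np$ and $\pi_m=p$. If $t_m$ exceeds both $b_m$ and $p$, then $\pi_m<t_m$ and $U_m(b)=0$.
\end{proof}

\subsection*{Part (a)}

Fix a coalition $C$ and the bids outside $C$. Let $p^*$ be the base price when $C$ is honest. Member $m$ then earns $S(t_m,p^*)$, and we call the total $W^*$. Let $b$ be the bid vector after a deviation, and put $p=p(b)$ and $W(b)=\sum_{m\in C}U_m(b)$.

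\textbf{Case 1.} $p>p^*$: The equation for the base price and (S2) give
\[
W(b)\le B-cp-\sum_{j\notin C}S(b_j,p)\le B-cp-\sum_{j\notin C}S(b_j,p^*)=W^*-c(p-p^*).
\]

\textbf{Case 2.} $p\le p^*$: Lemma~\ref{lem:menu} and (S2) give $U_m(b)\le S(t_m,p)\le S(t_m,p^*)$ for each $m\in C$.

In both cases,
\begin{equation}
W(b)\le W^*-c\,(p(b)-p^*)^+ .
\label{eq:coalition}
\end{equation}
Suppose that $W(b)=W^*$. Then we are in Case 2, with equalities for every member. A member with $S(t_m,p^*)=0$ does no tasks in either profile. For any other member, (S2) forces $p=p^*$, and Lemma~\ref{lem:menu} shows that its reward per task is unchanged. Its expected number of tasks is then unchanged as well. Taking expectations extends both conclusions to mixed and correlated strategies.

\subsection*{Part (b)}

Fix $i$, a strategy $s_i$, and $s_{-i}\in NE(s_i)$, and let $b$ be the resulting random bid vector. For $j\ne i$, part (a) gives $U_j(b)\le U_j(t_j,b_{-j})$ in every realization. The equilibrium condition gives the reverse inequality in expectation. Hence, almost surely,
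\begin{equation}
U_j(b)=U_j(t_j,b_{-j})\quad\text{for all }j\ne i.
\label{eq:br}
\end{equation}
Fix such a $b$, and write $p=p(b)$ and $p^*=p(t)$. It suffices to show that $U_i(b)\le S(t_i,p^*)$.

We claim that $S(b_j,p)\ge S(t_j,p)$ for all $j\ne i$. If this fails for $j$, then $F_{(t_j,b_{-j})}(p)>B$, so $p'=p(t_j,b_{-j})$ is less than $p$. It follows that
\[
U_j(t_j,b_{-j})=B-cp'-\sum_{l\ne j}S(b_l,p')>B-cp-\sum_{l\ne j}S(b_l,p)\ge U_j(b),
\]
which contradicts~\eqref{eq:br}.

If $p\le p^*$, then $U_i(b)\le S(t_i,p)\le S(t_i,p^*)$ by Lemma~\ref{lem:menu} and (S2). If $p>p^*$, the claim and (S2) give
\[
U_i(b)\le B-cp-\sum_{j\ne i}S(b_j,p)\le B-cp^*-\sum_{j\ne i}S(t_j,p^*)=S(t_i,p^*).
\]

\subsection*{Part (c)}

Let all agents be honest, and choose the unit of money so that $p=1$. Then
\[
B=c+N\sum_mg(t_m),\qquad x_m=\frac{g(t_m)}{\max(t_m,1)},\qquad \alg=N\sum_mx_m .
\]
Put $r=1/(1-\gamma)=4/(3+u)$. Direct calculation gives
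\begin{equation}
r-1+u=\frac1c=\frac{r(1+u)^2}{4},\qquad \frac{1-1/c}{r-1}=2+u.
\label{eq:id}
\end{equation}
Define
\[
h=\min\big(c,\max_mt_m\big),\qquad \mu=\frac{1-uh}{r-1}.
\]
By~\eqref{eq:id}, $\mu=c$ when $h=c$, and so $\mu\ge c$ always.

For any feasible $(n_m)$ in the definition of $\opt$, we have $\sum_mn_m=\sum_m n_mt_m/\mu+\sum_mn_m(1-t_m/\mu)$. Therefore
\begin{equation}
\opt\le\frac B\mu+N\sum_m\Big(1-\frac{t_m}\mu\Big)^+\le1+N\sum_mD_m,
\qquad\text{where } D_m=\frac{g(t_m)+(\mu-t_m)^+}{\mu}.
\label{eq:dual}
\end{equation}
We show that $D_m\le(r+3/L)x_m$ for every $m$. Write $z=t_m$.

\textbf{Case 1.} $z\ge c$: Here $h=c$ and $\mu=c$, so $D_m=0$.

\textbf{Case 2.} $z\le1$: The thresholds are $u$-balanced, so $z\ge uh$. Hence
\[
D_m=1+\frac{1-z}\mu\le1+\frac{1-uh}\mu=r=rx_m.
\]

\textbf{Case 3.} $1<z<c$: Here $z\le h$, so $z<\mu\le(1-uz)/(r-1)$. We split $D_m$ as
\begin{equation}
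D_m=g(z)\,\frac{1+\mu-z}{\mu}+(1-g(z))\,\frac{\mu-z}{\mu}.
\label{eq:split}
\end{equation}
For the first term, we claim that $\mu(z-r)\le z(z-1)$. This is clear if $z\le r$. If $z>r$, it follows from the upper bound on $\mu$, because by~\eqref{eq:id}
\begin{align*}
(r-1)z(z-1)-(1-uz)(z-r)&=(r-1+u)z^2-r(1+u)z+r\\
&=r\Big(\frac{1+u}{2}\,z-1\Big)^2\ge0 .
\end{align*}
The claim rearranges to $(1+\mu-z)/\mu\le r/z$. So the first term of~\eqref{eq:split} is at most $rx_m$.

For the second term, let $y=(z-1)/(c-1)$. The upper bound on $\mu$ and~\eqref{eq:id} give
\[
\mu-z\le\frac{1-z/c}{r-1}=(2+u)(1-y)\le3(1-y).
\]
Moreover, $(1-g(z))(1-y)\le g(z)/L$. This is immediate if $g(z)=L(1-y)$. If $g(z)=1-y/L$, the left side is $y(1-y)/L\le(1-y)/L\le g(z)/L$. As $\mu>z$, the second term of~\eqref{eq:split} is at most $3g(z)/(Lz)=3x_m/L$.

Substituting the three cases in~\eqref{eq:dual} and using $\alg\le MN$, we obtain $\opt\le1+r\alg+\gamma$. Thus
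\[
\alg\ge(1-\gamma)\opt-(1-\gamma^2),
\]
which gives $\beta<\gamma\opt+1$.

Finally, let all thresholds equal $T$. If $T\le1$, every agent works in every round and $\beta=0$. If $T>1$, then $\alg=(B-c)/T$ and $\opt\le B/T$, so $\beta<c\le3$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $j=\lceil M/2\rceil$, and choose the unit of money so that $B=N(j+(M-j)u)$. Note that $B\ge1$. For $Q\subseteq[M]$, consider the instance in which the agents in $Q$ have threshold $1$ and the others have threshold $u$. Let $P_m(Q)$ be the expected payment to $m$ under honest play, let $\beta(Q)$ be the regret, and put $d_m(Q)=N-P_m(Q)$.

If $|Q|\le j$, then $\opt=MN$. An agent $m\in Q$ does at most $P_m(Q)$ tasks in expectation, so
\begin{equation}
\beta(Q)\ge\sum_{m\in Q}d_m(Q).
\label{eq:deficit}
\end{equation}

An agent $m\notin Q$ can bid $1$ in every round and decline all offers below $1$. The interaction then has the same distribution as honest play on $Q\cup\{m\}$. The Nash condition therefore gives $P_m(Q)\ge P_m(Q\cup\{m\})$. For $|Q|=j-1$, it follows that
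\[
\sum_{m\in Q}d_m(Q)+\sum_{m\notin Q}d_m(Q\cup\{m\})\ge\sum_{m=1}^Md_m(Q)\ge MN-B=N(M-j)(1-u).
\]
Sum this over all $Q$ of size $j-1$. The second sums combine to $\sum_{|Q'|=j}\sum_{m\in Q'}d_m(Q')$. Let $\beta_{\max}$ be the largest regret over sets of size $j-1$ or $j$. By~\eqref{eq:deficit},
\[
\bigg[\binom M{j-1}+\binom Mj\bigg]\beta_{\max}\ge\binom M{j-1}N(M-j)(1-u).
\]
The bracket equals $\binom M{j-1}(M+1)/j$, and $j(M-j)\ge(M^2-1)/4$. Hence $\beta_{\max}\ge N(M-1)(1-u)/4$, which is the first claim.

Now let $M$ be even and the mechanism collusion-proof. Let $Q$ consist of the $M/2$ agents with the smallest $P_m(\emptyset)$, so that $\sum_{m\in Q}P_m(\emptyset)\le B/2$. When all thresholds equal $u$, these agents can jointly imitate threshold $1$. Hence $\sum_{m\in Q}P_m(Q)\le B/2$, and~\eqref{eq:deficit} gives
\[
\beta(Q)\ge\frac{MN-B}{2}=\frac{1-u}{4}\,MN.
\]
This proves the second claim. \qed

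\medskip
\noindent\textbf{Why $u$ is an input.}
Let $M=2$ and $B=N$, with $N$ divisible by $3$, and suppose that honest play is always a Nash equilibrium. For thresholds $(1,3/2)$ we have $\opt=N$. If agent 1 earns $P$ there, the regret is $\beta\ge(N-P)/3$. For thresholds $(0,3/2)$ we have $\opt=5N/3$. Agent 1 earns at least $P$ there, since it can imitate threshold $1$, so the regret is $\beta'\ge2P/3$. Thus $2\beta+\beta'\ge2N/3$. The bounds of Theorem~\ref{thm:main}(c) for $u=2/3$ and $u=0$ would together give $2\beta+\beta'<7N/12+3$, which is impossible for $N\ge36$.

\section{Proof of Theorem~\ref{thm:conflict}}
\label{app:conflict}

For $t\in(0,B]^M$, let $P_m(t)$ be the expected payment to $m$ under honest play, and put $w_m=P_m(B,\ldots,B)$. Zero regret at $(B,\ldots,B)$ implies $\sum_mw_m=B$. The coalition of all agents can always imitate this vector. Hence, at every $t$, the payments total $B$ in expectation, and so they total $B$ almost surely.

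Fix $t$ and $m$, and obtain $t'$ from $t$ by raising every threshold other than $t_m$ to $B$. At $t'$, if another agent is hired then it takes the whole budget. Otherwise $m$ receives the whole budget, in a single offer because $N=1$. So almost surely any offer that $m$ accepts at $t'$ equals $B$. An agent $m$ with threshold $B$ can therefore imitate threshold $t_m$ exactly, which gives $P_m(t')\le w_m$.

At $t$, the coalition $[M]\setminus\{m\}$ can imitate $t'$, so $B-P_m(t)\ge B-P_m(t')$. We conclude that $P_m(t)\le w_m$ for all $t$ and $m$.

Let $k=\lfloor\sqrt M\rfloor$. Give threshold $B/k$ to the $k$ agents with the smallest $w_m$, and threshold $B$ to the rest. Then $\opt\ge k$. The $k$ chosen agents earn at most $kB/M$ in total, so they do at most $k^2/M\le1$ tasks in expectation. The other agents do at most one task in total. \qed

\section{Proof of Theorem~\ref{thm:zero}}
\label{app:zero}

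The modified mechanism also reads only the first-round bids. It clips them to $[p_0,B]$, where $p_0=B/(MN+c)$, and it never makes an offer below $p_0$. By Lemma~\ref{lem:budget} and (S1), raising a bid to $p_0$ does not change the base price, the rewards $\pi_m$, or the probabilities $x_m$ of Algorithm~\ref{alg}. We may therefore treat thresholds below $p_0$ as equal to $p_0$, except in the definition of $\opt$.

\subsection*{The construction}

Put
\[
\delta=\frac{p_0}{8B},\qquad \varepsilon=\frac{\delta p_0}{4MB}\le\frac\delta2,\qquad \zeta(z)=\frac{p_0}{4}\Big(2-\frac zB\Big).
\]
On $[p_0,B]$, the function $\zeta$ is strictly decreasing and takes values in $[p_0/4,p_0/2]$. Write $\Phi_m(b)=S(b_m,p(b))$.

We use an auxiliary mechanism $\mathcal A$. With probability $1-\delta$, it runs Algorithm~\ref{alg}. Otherwise it picks an agent $m$ uniformly at random and, with probability $\zeta(b_m)/b_m$, offers it one task at reward $b_m$. The expected amount offered to $m$ is
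\[
V_m(b)=(1-\delta)\Phi_m(b)+\frac{\delta\,\zeta(b_m)}M\ge\varepsilon B .
\]
Under $\mathcal A$, a false bid in $[p_0,B]$ earns strictly less than the true bid, whatever the others bid. Indeed, it gains nothing in the first branch by Theorem~\ref{thm:main}(a). In the second branch, an overbid lowers $\zeta$ and an underbid makes the offer unacceptable.

For $T\in[p_0,B]$, define
\[
k=\min(MN,\lfloor B/T\rfloor),\qquad H=\frac{kT}M\in\Big[\frac{p_0}M,\frac B2\Big],\qquad J(z)=H+\varepsilon\Big(\zeta(z)-\frac{p_0}{4M}\Big).
\]
The function $J$ is strictly decreasing, and $H<J(z)\le H+\varepsilon p_0/2$. The \emph{even lottery} at $T$ makes $k$ offers of $T$. Each agent receives $\lfloor k/M\rfloor$ of them, and a uniformly random set of $(k\bmod M)$ agents receive one more. Each agent is offered $H$ in expectation.

Let $T\one$ be the vector in which all bids equal $T$. We have $p(T\one)\le T$, since $F_{T\one}(T)=(MN+c)T\ge B$. At these bids, every offer of Algorithm~\ref{alg} therefore equals $T$. By Lemma~\ref{lem:budget} there are at most $k$ offers, and the shares are equal, so $\Phi_m(T\one)\le H$. Now suppose that all bids are at most $T$ and that $b_m=T$. Then $p(b)\le p(T\one)$, so every offer of $\mathcal A$ to $m$ equals $T$, and
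\begin{equation}
V_m(b)\le(1-\delta)H+\frac{\delta p_0}{2M}\le\Big(1-\frac\delta2\Big)H\le(1-\varepsilon)H.
\label{eq:slack}
\end{equation}

The modified mechanism has three rules.
\begin{itemize}
\item[(R1)] If all bids equal $T$, run the even lottery at $T$.
\item[(R2)] Suppose that one agent $i$, the \emph{low bidder}, bids $z$, that all others bid the same $T>z$, and that $J(z)>V_i(b)$.
\begin{itemize}
\item With probability $\varepsilon$, make at most one offer, to agent $i$. Given this branch, the offer is $B$ with probability $(H-p_0/(4M))/B$ and $z$ with probability $\zeta(z)/z$. Both probabilities lie in $[0,1/2]$.
\item With probability $1-\varepsilon$, draw the even lottery at $T$. Keep each offer to an agent $j\ne i$ with probability $V_j(b)/((1-\varepsilon)H)$, which is at most $1$ by~\eqref{eq:slack}. If $i$ drew $Y\ge1$ offers, replace them by $\min(N,\lfloor YT/z\rfloor)$ equal offers that total $YT$. Each of these lies in $[z,T]$.
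\end{itemize}
\item[(R3)] In all other cases, run $\mathcal A$.
\end{itemize}
Each rule offers at most $B$ in total and makes at most $N$ offers to each agent, which we place in distinct rounds. Under (R2), the low bidder is offered $J(z)$ in expectation. Every other agent $j$ is offered $V_j(b)$ in expectation at reward $T$, exactly as under $\mathcal A$.

\subsection*{Part (a)}

Fix agent $i$ and the clipped bids $b_{-i}$. We show that every clipped bid $z\ne t_i$ earns strictly less than $t_i$. If the entries of $b_{-i}$ are not all equal, then $i$ earns the same as under $\mathcal A$ for every bid, and we are done.

Suppose that they all equal $T$. Honesty earns $\max\{J(t_i),V_i(t_i,b_{-i})\}$ if $t_i<T$, earns $H$ if $t_i=T$, and earns $V_i(t_i,b_{-i})$ if $t_i>T$. By~\eqref{eq:slack}, this is always at least $V_i(t_i,b_{-i})\ge\varepsilon B$. We distinguish the rule that the bid $z$ triggers.

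\textbf{Case 1.} Rule (R1) applies, so $z=T$: If $t_i<T$, the agent earns $H<J(t_i)$. If $t_i>T$, it earns nothing.

\textbf{Case 2.} Rule (R2) applies with $i$ as the low bidder: If $t_i<z$, the agent earns $J(z)<J(t_i)$. If $z<t_i\le T$, it cannot accept an offer of $z$, so it earns at most $J(z)-\varepsilon\zeta(z)<H$. If $t_i>T$, it can accept only the offer of $B$, so it earns at most $\varepsilon H<\varepsilon B$.

\textbf{Case 3.} Neither of the above: The agent earns the same as under $\mathcal A$, which is less than $V_i(t_i,b_{-i})$.

So honesty is strictly dominant among clipped bids, and the preference for fewer tasks never comes into play. In particular, in any equilibrium in $NE(s_i)$, the clipped bids of the other agents are almost surely honest. Agent $i$ then earns at most its honest utility, so honest play is a PCE.

\subsection*{Part (b)}

Let all agents be honest. Suppose that (R1) applies, as it does for homogeneous thresholds. Then $\alg=k$. If $T=p_0$, then $k=MN$. If $T>p_0$, all thresholds equal $T$ and $\opt=k$. Either way $\beta=0$.

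For the other rules, let $\alg_0$ be the expected number of tasks under Algorithm~\ref{alg}. Rule (R3) collects at least $(1-\delta)\alg_0$. Under (R2), each agent other than the low bidder $i$ also does at least $1-\delta$ times as many tasks in expectation as under Algorithm~\ref{alg}. It remains to consider $i$.

Write $p=p(b)$ and $\pi=\max(z,p)$. Under Algorithm~\ref{alg}, agent $i$ does $\nu=\Phi_i(b)/\pi\le N$ tasks in expectation. The condition $V_i(b)<J(z)$ gives
\[
\Phi_i(b)<H+\delta B+\frac{\varepsilon p_0}2\le H+\frac p4,\qquad\text{so}\qquad \nu\le\frac H\pi+\frac14 .
\]

\textbf{Case 1.} $T<cp$: In the even lottery, $YT>H-T$ always holds. So with probability $1-\varepsilon$, the number of tasks that $i$ does is
\[
\min\big(N,\lfloor YT/z\rfloor\big)\ge\min\Big(N,\frac H\pi-c-1\Big)\ge\nu-c-\frac54 .
\]

\textbf{Case 2.} $T\ge cp$: The other agents have zero shares, so $cp=B-\Phi_i(b)>H-p/4$, where we used $H\le B/2$. Hence $\nu\le H/p+1/4<c+1/2$.

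In both cases, $i$ does at least $(1-\delta)\nu-17/4$ tasks in expectation. Since $\delta\alg_0\le\delta MN<1/8$, we obtain $\alg>\alg_0-5$ under both (R2) and (R3). Theorem~\ref{thm:main}(c) now gives $\beta<\gamma\opt+6$.

\subsection*{Part (c)}

Fix a coalition $C$ and the clipped bids outside it. Let $p^*$, $W^*$ and $W(b)$ refer to Algorithm~\ref{alg}, as in~\eqref{eq:coalition}. Clipping does not raise the base price, so it suffices to prove the bound for this $p^*$. By the proof of part (a), each honest member earns at least $V_m$. Honest play thus earns the coalition at least $(1-\delta)W^*\ge W^*-p_0/8$. Consider a deviation that results in the bids $b$.

\textbf{Case 1.} Rule (R1) applies: Here $\Phi_m(b)=(B-cp(b))/M\ge H-cp(b)/M$ for each $m$, and all offers of both mechanisms equal $T$. The coalition therefore earns at most $W(b)+cp(b)$, which is at most $W^*+cp^*$ by~\eqref{eq:coalition}.

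\textbf{Case 2.} Rule (R2) applies and the low bidder is in $C$: The coalition could also have produced the bids $T\one$. Compared with those bids, the low bidder gains at most $\varepsilon B$, and by~\eqref{eq:slack} the other members gain nothing. By Case 1, the coalition earns at most $W^*+cp^*+\varepsilon B$.

\textbf{Case 3.} Neither of the above: The coalition earns the same as under $\mathcal A$, which is at most $W^*+\delta p_0/2$.

Since $\varepsilon B\le\delta p_0/2$, $p_0\le p^*$ and $c\le3$, the gain is at most $cp^*+p_0/8+\delta p_0/2<4p^*$. \qed

\end{document}
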